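\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{What the Winning Bid Is Worth: Sharp Regret Rates for\\ Repeated First-Price Auctions with Unknown Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder takes part in $T$ first-price auctions and learns the value of an item only by winning it. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi found how the minimax regret grows with $T$, up to logarithmic factors, for four levels of transparency. They asked how it depends on the smoothness $\sigma$ of the environment. We answer this question. Let $L=\min\{T,\ln(e/\sigma)\}$. Our main result is that, when only the winning bid is disclosed and the adversary is oblivious, the minimax regret is of order $T^{2/3}\bigl(1+L/\ln(eT/L)\bigr)^{1/3}$. It is therefore of order $T^{2/3}$ even when $\sigma$ is polynomially small in $T$. The rate rises to $T^{2/3}L^{1/3}$ if the winning bid is withheld or if the adversary is adaptive. In eleven of the twelve combinations of feedback and environment, our bounds match up to absolute constants, jointly in $T$ and $\sigma$. In the twelfth they match up to a factor $\sqrt{\ln T}$.
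\end{abstract}

\section{Introduction}

Online advertisements are now commonly sold through first-price auctions. An advertiser bids before knowing what an impression is worth, and finds out only if the ad is shown. What the advertiser learns about the competition is up to the platform, which may disclose all bids, only the winning bid, or none. Cesa-Bianchi et al.~\cite{source} modeled this interaction as follows.

\begin{quote}
\textbf{Bidding protocol.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item The environment picks a hidden value $V_t$ and highest competing bid $M_t$.
\item The learner bids $B_t$ and earns $u_t(B_t)$, where $u_t(b)=(V_t-b)\I\{b\ge M_t\}$.
\item The learner receives the feedback that the platform's disclosure rule allows.
\end{enumerate}
\end{quote}

They showed that the regret against the best fixed bid is of order $\sqrt T$, $T^{2/3}$, or $T$, up to logarithmic factors, depending on the feedback and the environment. Against an adversary, learning requires the pairs $(V_t,M_t)$ to have a bounded density, say at most $1/\sigma$. Their guarantees are then $O(T^{2/3}/\sigma)$ with bandit or semi-transparent feedback, and $O\bigl((1/\sigma+\sqrt{\ln T})\sqrt T\bigr)$ with transparent feedback. Retuning their grids improves these to $O(\sigma^{-1/3}T^{2/3})$ and $O\bigl(\sqrt{T\ln(T/\sigma)}\bigr)$. Their lower bounds for smooth environments do not grow with $1/\sigma$, and they left the correct dependence open.

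This dependence matters when competing bids cluster. At $\sigma=1/T$, even the retuned bound $\sigma^{-1/3}T^{2/3}$ is linear in $T$. Moreover, the known bounds do not tell a platform whether publishing the winning bid helps a bidder who faces adversarial competition.

\subsection{Overview of Our Results}

We let $\sigma=0$ stand for the absence of any smoothness constraint, and we write
\[
L=\min\{T,\ln(e/\sigma)\},\qquad L^\star=1+\frac{L}{\ln(eT/L)} .
\]

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Stochastic i.i.d. & Oblivious adversary & Adaptive adversary\\
\midrule
Full & $\sqrt T$ & $\sqrt{TL}$ & $\sqrt{TL}$\\
Transparent & $\sqrt T$ & $\sqrt{TL}\ ^\dagger$ & $\sqrt{TL}$\\
Semi-transparent & $T^{2/3}$ & $T^{2/3}(L^\star)^{1/3}$ & $T^{2/3}L^{1/3}$\\
Bandit & $T^{2/3}L^{1/3}$ & $T^{2/3}L^{1/3}$ & $T^{2/3}L^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret in $\sigma$-smooth environments. The first two columns contain all the settings of \cite{source}, whose non-smooth settings correspond to $L=T$.}
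\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $T\ge1$ and $\sigma\in[0,1/66]$, the minimax regret lies between $c$ and $C$ times the corresponding entry of Table~\ref{tab}. The only exception is the upper bound in the entry marked $\dagger$, which is $C\sqrt{T(L+\ln T)}$.
\end{theorem}

\paragraph{Stochastic i.i.d.\ settings}
\begin{itemize}
\item Bandit feedback forces regret of order $T^{2/3}L^{1/3}$ (Theorem~\ref{thm:iid-bandit}).
\item With richer feedback the rates do not depend on $\sigma$. We remove the factor $\sqrt{\ln T}$ from both i.i.d.\ upper bounds of \cite{source} (Theorems~\ref{thm:iid-semi} and~\ref{thm:iid-transp}).
\end{itemize}

\paragraph{Adversarial settings}
\begin{itemize}
\item Bandit feedback suffices for regret $O(T^{2/3}L^{1/3})$ (Theorem~\ref{thm:bandit}).
\item Against an oblivious adversary, disclosing the winning bid replaces $L$ by $L^\star$, and this is optimal (Theorems~\ref{thm:semi-up} and~\ref{thm:semi-low}). For $\sigma=T^{-a}$ with fixed $a>0$, the regret falls from $T^{2/3}(\ln T)^{1/3}$ to $T^{2/3}$.
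\item Against an adaptive adversary, this disclosure does not change the rate (Theorem~\ref{thm:adaptive}).
\item Transparent and full feedback are treated in Theorems~\ref{thm:transp-up} and~\ref{thm:full-low}. The entry $\dagger$ is tight if $\sigma$ is polynomially small in $T$. It is also tight for all $\sigma$ if each pair is smooth conditionally on the past, for example if the rounds are independent.
\end{itemize}

Theorem~\ref{thm:main} follows from these results and Fact~\ref{fact} below, since more feedback or a smaller class of environments cannot increase the minimax regret. We do not optimize constants, and the one in Theorem~\ref{thm:semi-up} is very large.

\subsection{Technical Challenges}

\paragraph{The utility function.}
The expected utility can have slope $1/\sigma$, so a fixed grid must be very fine. Each realized utility, however, has a single jump. Bidding the endpoints of an interval therefore gives an optimistic estimate for all the bids inside it. If the intervals are cut at $K$ quantiles of the learner's own distribution, this optimism costs only $O(1/K)$ per round.

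\paragraph{The feedback models.}
With $K$ intervals and a budget of $1/K$ per round, the usual weight updates pay regret of order $K^2$ each time the weight of a good bid doubles. To reach $L^\star$, we must multiply that weight by a \emph{power of $K$} for the same price. We do so with trials. A trial starts at a random time, compares one interval with a reference strategy, and stops as soon as its running score is no longer positive. An identity for random walks shows that an interval survives with probability at least proportional to its advantage, however that advantage is spread over time. The main difficulty is that trials of other intervals may use up the available rounds. We prevent this by building a reference strategy that few intervals can beat on any stretch of time.

\paragraph{Lower bounds.}
All our hard instances perturb one distribution whose expected utility is flat on an interval. Under bandit feedback, testing a region requires a noisy search inside it. Under semi-transparent feedback no search is needed, so the adversary must move the competing bids over time. An adaptive adversary can do this so that the learner's observations are independent of the region containing the best bid.

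\subsection{Related Work}

\paragraph{Auctions with unknown valuations.}
The closest work is \cite{source}. From it we take the model, the idea of building a grid from observed competing bids, and the idea of hiding a spike in a flat utility. Weed et al.~\cite{weed} and Feng et al.~\cite{feng} study transparent feedback, with bounds logarithmic in a separation parameter of the competing bids. Our estimator for transparent feedback is a variant of theirs, and nested intervals already appear in a lower bound of \cite{weed}. Work on market making \cite{mm} treats first-price auctions in which the value is always revealed, with a $T^{2/3}$ bound linear in the density bound. Wen et al.~\cite{wen} study contextual values.

\paragraph{Smoothed adversaries.}
With full feedback, a logarithmic dependence on $1/\sigma$ is familiar \cite{bdv,hrs}. Our adaptive environment is that of Haghtalab et al.~\cite{hrs}. Theorem~\ref{thm:transp-up} uses algorithmic chaining, which \cite{chain} applies to one-sided feedback.

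\paragraph{Bandits with expert advice.}
The tuning of the Tsallis entropy in Theorem~\ref{thm:bandit} comes from Kale~\cite{kale}; see also \cite{eldowa}. Theorem~\ref{thm:semi-low} follows the epoch scheme of Seldin and Lugosi~\cite{seldin}. Theorem~\ref{thm:adaptive} is related to the constructions of Ito~\cite{ito} and Chase et al.~\cite{chase}, which hide one special batch of experts. In \cite{chase}, a batch changes only when it is played. Their experts give independent advice, which ordered bids cannot do, so we need a different argument.

\paragraph{Other tools.}
Our reference strategy combines fixed share \cite{hw}, implicit exploration \cite{neu}, and expert-dependent learning rates \cite{multi}. The trials resemble Page's cumulative sum test \cite{page} and the rules that discard an arm after failures in infinite-armed bandits \cite{berry}. Elimination under one-sided feedback appears in \cite{cgm}. For noisy binary search, see \cite{kk}.

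\section{The Learning Model}

Values and bids lie in $[0,1]$. The regret of an algorithm in an environment is
\[
\sup_{b\in[0,1]}\E\Bigl[\sum_{t=1}^T\bigl(u_t(b)-u_t(B_t)\bigr)\Bigr].
\]
The minimax regret $R_T$ is the infimum over randomized algorithms, which may know $T$ and $\sigma$, of the supremum of the regret over a class of environments. The symbols $O$ and $\Omega$ hide only absolute constants.

\paragraph{The environments.}
A law on $[0,1]^2$ is \emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$. Every law is $0$-smooth.
\begin{itemize}
\item \emph{I.i.d.}: the pairs $(V_t,M_t)$ are independent draws from one $\sigma$-smooth law.
\item \emph{Oblivious}: the pairs form a process independent of the learner's randomness, and the law of each pair is $\sigma$-smooth. This is the smooth adversary of \cite{source}.
\item \emph{Adaptive}: each pair is drawn, independently of the learner's current randomization, from a $\sigma$-smooth law that may depend on all earlier pairs and bids.
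\end{itemize}

\paragraph{The feedback.}
The learner always knows whether it won, and sees $V_t$ if it did. \emph{Bandit} feedback gives nothing more. \emph{Semi-transparent} feedback also gives $M_t$ after a loss. \emph{Transparent} feedback gives $M_t$ in every round. \emph{Full} feedback gives both $V_t$ and $M_t$ in every round.

\paragraph{Basic facts.}
The function $u_t$ takes values in $[V_t-1,V_t]$. For $x\le y$, a case distinction on $M_t$ gives
\begin{equation}\label{eq:jump}
u_t(y)-u_t(x)\le\I\{x<M_t\le y\},\qquad |u_t(y)-u_t(x)|\le y-x+\I\{x<M_t\le y\}.
\end{equation}

\begin{fact}[{\cite[Theorems 3 and 5]{source}}]\label{fact}
In i.i.d.\ environments with $\sigma\le1/66$, we have $R_T\ge\sqrt T/2048$ under full feedback. Under semi-transparent feedback, $R_T\ge3\cdot10^{-4}\,T^{2/3}$ for $T\ge8$.
\end{fact}

Always bidding $0$ has regret at most $T$, so in upper bounds that involve $L$ we may assume $L=\ln(e/\sigma)\le T$. In lower bounds we take $\sigma\le1/66$, and we may assume $L\ge100$, because otherwise Fact~\ref{fact} suffices. Since $1/\sigma\ge e^{L-1}$, it then holds that
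\begin{equation}\label{eq:admissible}
\text{every law with density at most } 2^{12}\,5^{L/2} \text{ is $\sigma$-smooth.}
\end{equation}

\section{The Stochastic i.i.d.\ Setting}

We begin with bandit feedback, the only i.i.d.\ case in which smoothness affects the rate. We then give upper bounds without logarithmic factors for the other feedback models.

\subsection{I.I.D.\ -- Bandit Feedback}\label{sec:plateau}

The following family of distributions is used in all our lower bounds. Let $D=[a,a+\delta]$ be a subinterval of $D_1=[\frac13,\frac13+2^{-11}]$, and let $v_D=a+2\delta$. Let $F$ be the distribution function that grows linearly from $0$ to $\frac14$ on $[a-2\delta,a]$, equals $\delta/(2(v_D-b))$ at $b\in D$, is constant on $[a+\delta,v_D]$, and grows linearly from $\frac12$ to $1$ on $[v_D,1]$. Then $F'\le1/(2\delta)$, and $(v_D-b)F(b)\le\delta/2$ for every $b$, with equality on $D$.

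Given an integer $K$, split $D$ into consecutive \emph{blocks} $J_1,\dots,J_K$ of $F$-mass $\mu=1/(4K)$. Each has length at least $2\delta\mu$. Let $G$ be an absolutely continuous distribution function obtained from $F$ by moving mass within blocks. Let $\zeta\colon[0,1]\to[-1,1]$ vanish outside one block and satisfy $\int\zeta\,dG=0$. Put $Z(b)=\int_0^b\zeta\,dG$ and $\xi(v)=\operatorname{sign}(v-v_D)$. We write $P(G,\zeta)$ for the law of $(V,M)$ with density
\[
2G'(m)\bigl(1+\xi(v)\zeta(m)\bigr)\,\I\{|v-v_D|\le\tfrac14\}\ \le\ 4G'(m).
\]

\begin{lemma}\label{lem:plateau}
Let $\varepsilon=0$ if $G=F$, and $\varepsilon=\mu/1024$ otherwise. Under $P(G,\zeta)$:
\begin{enumerate}
\item The expected utility of any bid $b$ is at most $\delta/2+Z(b)/8+\varepsilon$. For $b\in D$ it is at least $\delta/2+Z(b)/8-\varepsilon$.
\item The competing bid has distribution function $G$. On the event that $b$ wins, the value has sub-probability density $2\bigl(G(b)+\xi(v)Z(b)\bigr)$ on $[v_D-\frac14,v_D+\frac14]$.
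\end{enumerate}
\end{lemma}
\begin{proof}
Integrating the density gives the second claim, and shows that the expected utility is $(v_D-b)G(b)+Z(b)/8$. Outside $D$ we have $G=F$. On $D$ we have $(v_D-b)|G(b)-F(b)|\le2\delta\mu\le\mu/1024$.
\end{proof}

We also need a standard change of measure, proved in Appendix~\ref{app:measure}.

\begin{lemma}\label{lem:measure}
Let $P$ and $Q$ be i.i.d.\ environments whose feedback laws $P^b$ and $Q^b$ coincide for bids $b\notin J$ and satisfy $\chi^2(P^b\|Q^b)\le\chi$ for $b\in J$. Suppose that an event $E$ is decided by the time the learner submits its $(n+1)$-th bid in $J$, or by the end of the game if there is no such bid. Then $P(E)\le e^{n\chi/2}\sqrt{Q(E)}$.
\end{lemma}

\begin{theorem}\label{thm:iid-bandit}
In i.i.d.\ environments with bandit feedback, $R_T=\Omega(T^{2/3}L^{1/3})$.
\end{theorem}
\begin{proof}
Take $D=D_1$, $\lambda=\lfloor L/2\rfloor\ge50$, and $K=\lceil2(T/\lambda)^{1/3}\rceil\le3(T/\lambda)^{1/3}$. Divide each block into $4^\lambda$ cells of equal length. Choose a cell $w_i$ in each block $J_i$, and let $G_w$ spread the mass of $J_i$ uniformly over $w_i$. Put $P_w=P(G_w,0)$ and $P_{w,i}=P(G_w,\zeta)$, where $\zeta$ is $1$ on the left half of $w_i$ and $-1$ on its right half. The densities are at most $2^{12}4^\lambda$, so \eqref{eq:admissible} applies.

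At the midpoint of $w_i$ we have $Z=\mu/2$. By Lemma~\ref{lem:plateau}, each bid outside $w_i$ therefore costs at least $\mu/32$ under $P_{w,i}$. Let $H_i$ and $N_i$ count the bids in $w_i$ and in $J_i$. Put $h=K^2$ and $n=\lambda K^2$. Averages below are over uniform choices of $w$ and $i$.

We first show that under $P_w$ the learner rarely bids in $w_i$. Let $Q$ be obtained from $P_w$ by restoring $F$ on $J_i$, so that $Q$ does not depend on $w_i$. The feedback laws differ only for $b\in J_i$, where
\[
\chi^2(P_w^b\|Q^b)=\frac{(G_w(b)-F(b))^2}{F(b)(1-F(b))}\le6\mu^2 .
\]
For $s\le n$, consider the event that the $s$-th bid in $J_i$ exists and lies in $w_i$. Its $Q$-probability, averaged over $w_i$, is at most $4^{-\lambda}$. By Lemma~\ref{lem:measure} and Jensen's inequality, its average $P_w$-probability is at most $2^{-\lambda}e^{3\lambda/16}$. If $H_i>h$, then either $N_i>n$ or more than $h$ of these $n$ events occur. Markov's inequality and $\sum_iN_i\le T$ bound the average of $P_w(H_i>h)$ by
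\[
\frac{T}{Kn}+\lambda2^{-\lambda}e^{3\lambda/16}\le\frac18+\frac18 .
\]

Next, the feedback laws of $P_{w,i}$ and $P_w$ differ only for $b\in w_i$, with $\chi^2$-divergence $Z(b)^2/G_w(b)\le\mu^2$. By Lemma~\ref{lem:measure} and Jensen's inequality, the average of $P_{w,i}(H_i>h)$ is at most $e^{1/32}/2\le2/3$. Since $h\le9T/\lambda\le T/2$, the average regret is at least $\frac{\mu}{32}\cdot\frac13\cdot\frac T2=T/(768K)$.
\end{proof}

\subsection{I.I.D.\ -- Semi-Transparent Feedback}

A bid of $0$ reveals $M_t$, because it wins only if $M_t=0$. As in \cite{source}, we use such bids to build a grid. We analyze the grid by exchangeability, which avoids the logarithm of a uniform concentration bound.

\begin{lemma}\label{lem:grid}
In any i.i.d.\ environment, let $\cX=\{0,M_1,\dots,M_n\}$. Fix $b$, and let $X$ be the largest point of $\cX$ not exceeding $b$. Then $\E[u_t(b)-u_t(X)]\le1/(n+1)$ for all $t>n$.
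\end{lemma}
\begin{proof}
By \eqref{eq:jump}, it suffices to bound $\Pb(X<M_t\le b)$. On this event, $M_t$ is the unique largest among those of $M_1,\dots,M_n,M_t$ that are at most $b$. At most one of these $n+1$ exchangeable variables has that property.
\end{proof}

\begin{theorem}\label{thm:iid-semi}
In i.i.d.\ environments with semi-transparent feedback, $R_T=O(T^{2/3})$ for all $\sigma\ge0$.
\end{theorem}
\begin{proof}
Bid $0$ for $n=\lceil T^{1/3}\rceil$ rounds, then run MOSS \cite{moss} on $\cX$. On $N$ arms with i.i.d.\ rewards in $[-1,1]$, MOSS has regret $O(\sqrt{NT})$. By Lemma~\ref{lem:grid}, the total regret is at most $n+T/(n+1)+O(\sqrt{nT})$.
\end{proof}

\subsection{I.I.D.\ -- Transparent/Full Feedback}

Transparent feedback reveals $u_t(x)$ for all $x\le B_t$. Bidding the largest remaining candidate thus gives a sample for every candidate.

\begin{theorem}\label{thm:iid-transp}
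In i.i.d.\ environments with transparent feedback, $R_T=O(\sqrt T)$ for all $\sigma\ge0$.
\end{theorem}
\begin{proof}
Build the grid $\cX_0$ of Lemma~\ref{lem:grid} with $n=\lceil\sqrt T\rceil$, at a total cost of $O(\sqrt T)$. Then play epochs $j=0,1,\dots$ of length $n_j=2^j$, bidding $\max\cX_j$ in epoch $j$. Let $\widehat U_j$ be the average of $u_t$ over the epoch, and set
\[
\cX_{j+1}=\Bigl\{x\in\cX_j:\widehat U_j(x)\ge\max_{\cX_j}\widehat U_j-\rho_j\Bigr\},\qquad\rho_j=T^{1/4}n_j^{-3/4}.
\]

Let $U=\E u_t$ and $\varepsilon_j=\sup_b|\widehat U_j(b)-U(b)|$. Then $\varepsilon_j$ is at most the sum of the uniform deviations of the two classes $V\I\{M\le b\}$ and $\I\{M\le b\}$. After symmetrizing and sorting the sample by $M$, each becomes a maximum of partial sums of independent signs with coefficients in $[0,1]$. The whole sum has fourth moment at most $3n_j^2$. Doob's inequality therefore gives $\|\varepsilon_j\|_4\le2\cdot2\cdot\frac43\cdot3^{1/4}/\sqrt{n_j}\le8/\sqrt{n_j}$.

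Let $U_j^\star=\max_{\cX_j}U$. Every $x\in\cX_{j+1}$ has $U(x)\ge U_j^\star-\rho_j-2\varepsilon_j$. The empirical maximizer always survives, and the true maximizer survives if $2\varepsilon_j\le\rho_j$. Hence
\[
U_j^\star-U_{j+1}^\star\le2\varepsilon_j\I\{2\varepsilon_j>\rho_j\}\le16\varepsilon_j^4/\rho_j^3 .
\]
The regret against the best point of $\cX_0$ is thus at most
\[
1+\sum_{j:\,n_j\le T}\Bigl(2n_j(\rho_j+2\E\varepsilon_j)+\frac{16T\,\E\varepsilon_j^4}{\rho_j^3}\Bigr)=\sum_{j:\,n_j\le T}O\bigl((Tn_j)^{1/4}\bigr)=O(\sqrt T).\qedhere
\]
\end{proof}

\section{The Adversarial Setting}

Section~\ref{sec:bandit} treats bandit feedback and introduces a way to evaluate a whole interval of bids in one round. Section~\ref{sec:semi} contains our main result, on semi-transparent feedback. Section~\ref{sec:transp} treats transparent and full feedback.

\subsection{Smooth -- Bandit Feedback}\label{sec:bandit}

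To \emph{probe} an interval with endpoints $l\le r$, toss a fair coin. On heads, bid $l$ and record $Y=2(1-V_t+l)\I\{M_t\le l\}$. On tails, bid $r$ and record $Y=2\I\{M_t>r\}$. This needs only bandit feedback.

\begin{lemma}\label{lem:probe}
Fix $(V_t,M_t)$ and let $\chi=\I\{l<M_t\le r\}$. A probe satisfies $0\le Y\le4$, $\E Y^2\le8$, and
\[
\E Y\le1-u_t(x)\ \text{ for all }x\in[l,r],\qquad 1-\E u_t(B_t)\le\E Y+\tfrac32\chi+\tfrac12(r-l).
\]
\end{lemma}
\begin{proof}
At most one of the two possible records is nonzero, so $\E Y^2\le8$. We have $\E Y=1-u_t(l)-\chi$ and $\E u_t(B_t)=(u_t(l)+u_t(r))/2$. Both inequalities now follow from \eqref{eq:jump}.
\end{proof}

We use the following form of the usual bound for follow-the-regularized-leader, proved in Appendix~\ref{app:ftrl}.

\begin{lemma}\label{lem:ftrl}
Let $v$ range over a family of nonempty subsets of a finite set $\cX$ that includes all singletons. Let each $\phi_v(y)$ be a positive multiple of $y\ln y$ or of $-y^{1-\beta}$ with $0<\beta<1$, and put $\Phi(p)=\sum_v\phi_v(p(v))$. Let $\widehat\ell_t=\sum_vd_t(v)\I_v$ with $d_t(v)\ge0$. Let $p_t$ minimize $\Phi(p)+\sum_{s<t}\langle p,\widehat\ell_s\rangle$ over distributions on $\cX$. Then each $p_t$ has full support, and for all $x\in\cX$,
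\[
\sum_{t=1}^T\bigl(\langle p_t,\widehat\ell_t\rangle-\widehat\ell_t(x)\bigr)\le\max\Phi-\min\Phi+\sum_{t=1}^T\sum_v\frac{d_t(v)^2}{2\phi_v''(p_t(v))}.
\]
\end{lemma}

\begin{theorem}\label{thm:bandit}
In oblivious or adaptive environments with bandit feedback, $R_T\le26\,T^{2/3}L^{1/3}$.
\end{theorem}
\begin{proof}
Let $K=\lceil(T/L)^{1/3}\rceil$, $N=\lceil K/\sigma\rceil$, and $\cX=\{0,1/N,\dots,1-1/N\}$. By \eqref{eq:jump}, rounding a bid down to $\cX$ costs at most $T/K$ in expectation. We use Lemma~\ref{lem:ftrl} on singletons, with $\phi(y)=-y^{1-\beta}/(\eta\beta)$, $\beta=1/(2L)$, and $\eta=K^\beta\sqrt{L/(4KT)}$.

In round $t$, cut $\cX$ from left to right into nonempty runs of consecutive points, extending each run as long as its $p_t$-mass stays at most $1/K$. Two consecutive runs have total mass above $1/K$, so there are at most $2K$ runs. Draw a run $I_t$ with probability $p_t(I_t)$, probe it, and set $\widehat\ell_t(x)=Y_t\I\{x\in I_t\}/p_t(I_t)$.

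A run with distinct endpoints has mass at most $1/K$. The lengths of the runs sum to at most $1$, and $\chi=1$ for at most one run. Given the past and $(V_t,M_t)$, Lemma~\ref{lem:probe} therefore yields
\[
u_t(x)-\E u_t(B_t)\le\E\bigl[\langle p_t,\widehat\ell_t\rangle-\widehat\ell_t(x)\bigr]+2/K .
\]
The range of $\Phi$ is at most $N^\beta/(\eta\beta)\le4LK^\beta/\eta$. Since $1/(2\phi''(y))\le\eta y^{1+\beta}$, the expected contribution of round $t$ to the last sum in Lemma~\ref{lem:ftrl} is at most
\[
8\eta\sum_I\sum_{x\in I}\frac{p_t(x)^{1+\beta}}{p_t(I)}\le8\eta\sum_Ip_t(I)^\beta\le16\eta K^{1-\beta}.
\]
The regret is thus at most $16\sqrt{KTL}+3T/K\le26\,T^{2/3}L^{1/3}$.
\end{proof}

\subsection{Smooth -- Semi-Transparent Feedback}\label{sec:semi}

\subsubsection[An upper bound for the oblivious environment]{A $T^{2/3}(L^\star)^{1/3}$ Upper Bound for the Oblivious Environment}

Until the proof of Theorem~\ref{thm:semi-up}, the sequence of pairs $(V_t,M_t)$ is fixed and arbitrary. Let $z$ be an integer larger than a sufficiently large absolute constant $z_0$, and set
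\[
K=z^{40},\qquad W=z^{114},\qquad n=z^{33},\qquad\eta=\frac{\ln z}{K^2}.
\]
The algorithm works in \emph{windows} of at most $W$ rounds. It enters a window with a positive, piecewise constant probability density $p$ on $[0,1]$. At the end of the window it multiplies $p$ by a function $f\ge1$ and normalizes. We now describe one window, numbering its rounds from $1$.

Cut $[0,1]$ into intervals $I_1,\dots,I_K$ of $p$-mass $1/K$. Playing \emph{arm} $i$ means drawing the bid from $p$ conditioned on $I_i$, and $u_t(i)$ denotes its mean utility. A fair coin declares each round a \emph{guide round} or a \emph{free round}. Guide rounds train the reference strategy, which we call the guide. Free rounds are used to compare arms with the guide.

\paragraph{The guide.}
The guide has three groups of experts. Group $0$ consists of $k_0$ arms, sampled uniformly and independently at the start of the window, with the uniform prior. Groups $1$ and $2$ each consist of all bids in $[0,1]$, with prior $p$. The parameters are
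\[
(k_0,k_1,k_2)=(z^{16},z^{29},z^{36}),\qquad\gamma=z^{-42},\qquad\eta_g=\frac\gamma{k_g},\qquad(\kappa_0,\kappa_1,\kappa_2)=\Bigl(0,\frac2{k_1},\frac2{k_2}\Bigr).
\]
Each expert $x$ has a weight $w_t(x)$, with $w_1(x)=1$. The weight of a set of experts is the integral of $w_t$ against the prior.

In round $t$, group $g$ offers $k_g$ \emph{actions}. For $g=0$ these are its experts. For $g=1,2$ they are $k_g$ intervals of equal weight that partition $[0,1]$. Write $\eta_a=\eta_g$ for an action $a$ of group $g$. To \emph{follow the guide} is to draw an action $a_t$ with probability $q_t(a)\propto\eta_aw_t(a)$, and then to play it if it is an arm, or probe it if it is an interval. Let $\bar u_t$ be the mean utility of doing so.

Define the loss $Y_t\in[0,5]$ as $1-u_t(B_t)$ for an arm, and as the record of the probe plus $\kappa_g$ for an interval of group $g$. The intervals of one group are equally likely, and $\frac32\chi+\frac12(r-l)$ has average at most $\kappa_g$ over them. Lemma~\ref{lem:probe} therefore gives, conditionally on the past,
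\begin{equation}\label{eq:guide}
\E Y_t\ge1-\bar u_t,\qquad\E[Y_t\mid a_t=a]\le1-u_t(x)+\kappa_g\quad\text{for each expert $x\in a$ of group $g$.}
\end{equation}

In a guide round the learner follows the guide and computes, for each expert $x$ of each group $g$,
\[
\ell_t=\frac{q_t(a_t)Y_t}{q_t(a_t)+\eta_{a_t}Y_t},\qquad\varphi_t(x)=\frac{1+\eta_g\ell_t}{1+\eta_gY_t\I\{x\in a_t\}/q_t(a_t)} .
\]
In a free round, $\varphi_t=1$. In both cases, $w_{t+1}=\varphi_tw_t+1$.

Let $\cG$ be the $\sigma$-field generated by the sample of group $0$, the coins that classify the rounds, and the draws made in guide rounds. All weights and all $\bar u_t$ are $\cG$-measurable. The remaining randomness of the window is independent of $\cG$.

For an arm or a bid $x$, define its \emph{advantage} by
\[
\Delta_t(x)=u_t(x)-\bar u_t\in[-1,1],\qquad A_{r,s}(x)=\sum_{r\le t\le s,\ t\text{ free}}\Delta_t(x).
\]
Write $A(x)$ for the advantage over the whole window, and $A^\star(i)=\max_{r\le s}A_{r,s}(i)_+$.

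\begin{lemma}\label{lem:guide}
The total weight of the three groups at time $t$ is at most $3t$. Moreover, let $c_g=\kappa_g+100\gamma$. Given the sample, every expert $x$ of group $g$ and all $r\le s$ satisfy
\[
\E\left[\frac{\exp\bigl(\eta_g(A_{r,s}(x)-c_g(s-r+1))\bigr)}{w_{s+1}(x)}\right]\le1 .
\]
\end{lemma}
\begin{proof}
Consider a guide round. Let $S=\sum_a\eta_aw_t(a)$ and $\theta=\eta_{a_t}Y_t/(q_t(a_t)+\eta_{a_t}Y_t)$. Then $\varphi_t(x)\le1+\eta_g\ell_t-\theta\I\{x\in a_t\}$. Multiplying by $\varphi_t$ thus increases the total weight by at most $S\ell_t-\theta w_t(a_t)$. This is zero, because $\eta_{a_t}w_t(a_t)=Sq_t(a_t)$. Adding $1$ to all weights increases the total by $3$, which proves the first claim.

We have $\ell_t\ge Y_t-25\eta_{a_t}/q_t(a_t)$ and $\sum_a\eta_a=3\gamma$. So \eqref{eq:guide} gives $\E\ell_t\ge1-\bar u_t-75\gamma$ in a guide round, conditionally on the past. Also,
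\[
\frac1{\varphi_t(x)}\le1-\eta_g\ell_t+25\eta_g^2+\frac{\eta_gY_t\I\{x\in a_t\}}{q_t(a_t)} .
\]
Using \eqref{eq:guide} again, we get $\E[1/\varphi_t(x)]\le1-\eta_g\Delta_t(x)+\eta_gc_g$. On the other hand, $e^{\eta_g\Delta_t(x)}\le1+\eta_g\Delta_t(x)+\eta_gc_g$.

Let $X_t$ equal $1/\varphi_t(x)$ in a guide round and $e^{\eta_g\Delta_t(x)}$ in a free round. Since $\Delta_t(x)$ is determined before round $t$ is classified, averaging the two bounds shows that $X_t$ has conditional mean at most $e^{\eta_gc_g}$. Multiply over $r\le t\le s$ and use $w_{s+1}(x)\ge\prod_{t=r}^s\varphi_t(x)$.
\end{proof}

Each group has its own purpose. Group $0$ ensures that few arms beat the guide by much on a given segment of time. Group $1$ limits fluctuations inside a segment. Group $2$ limits the advantage over the whole window.

\begin{lemma}\label{lem:good}
The event $\cE=\bigl\{\max_iA^\star(i)\le K^2\text{ and }\sum_iA^\star(i)\le nK^2\bigr\}$ belongs to $\cG$ and has probability at least $1-K^{-2}$.
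\end{lemma}
\begin{proof}
Integrate the inequality of Lemma~\ref{lem:guide} against the prior of group $g$ and apply Cauchy--Schwarz. This shows that the prior average of $\exp\bigl(\frac{\eta_g}2(A_{r,s}(x)-c_g(s-r+1))\bigr)$ has expectation at most $\sqrt{3(W+1)}\le W$. Each interval $I_i$, and each expert of group $0$, has prior mass at least $1/K$. By Jensen's inequality,
\[
\E\exp\Bigl(\frac{\eta_g}2\bigl(A_{r,s}(i)-c_g(s-r+1)\bigr)\Bigr)\le KW
\]
for every arm $i$ if $g\in\{1,2\}$, and for every sampled arm if $g=0$. Apply Markov's inequality and a union bound over at most $3KW^2$ choices. With probability at least $1-K^{-2}/2$, all of them satisfy
\[
A_{r,s}(i)\le c_g(s-r+1)+\frac2{\eta_g}\ln(6K^4W^3).
\]
Since $(1/\eta_0,1/\eta_1,1/\eta_2)=(z^{58},z^{71},z^{78})$, the advantage is then at most
\begin{itemize}
\item $O(z^{58}\ln z)$ for sampled arms, on stretches of at most $z^{100}$ rounds;
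\item $O(z^{71}\ln z)$ for all arms, on stretches of at most $z^{100}$ rounds;
\item $O(z^{78}\ln z)\le K^2$ for all arms, on all stretches.
\end{itemize}

Divide the window into at most $z^{14}$ segments of at most $z^{100}$ rounds. The ranking of the arms by advantage on a segment depends only on which rounds are free, because the term $\bar u_t$ is common to all arms. It is therefore independent of the sample. The sample misses the top $z^{25}$ arms with probability at most $(1-z^{-15})^{z^{16}}\le e^{-z}$. Hence, with probability at least $1-z^{14}e^{-z}\ge1-K^{-2}/2$, on every segment at most a fraction $z^{-15}$ of the arms beat all the sampled ones.

Any stretch consists of whole segments and at most two partial ones. On the intersection of the two events,
\[
\frac1K\sum_iA^\star(i)\le O(\ln z)\Bigl(z^{71}+z^{14}\bigl(z^{58}+z^{-15}z^{71}\bigr)\Bigr)=O(z^{72}\ln z)\le z^{73}=nK.\qedhere
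\]
\end{proof}

\paragraph{The trials.}
There are $n$ \emph{slots}, each of which holds at most one trial at a time. At the start of the window the slots are empty, and every arm is assigned to an independent uniformly random slot. Put $\pi=1/(2n)$ and $\nu=n/(5K^2)$. Each free round is independently given one of the following roles.
\begin{enumerate}
\item With probability $1/K$, it is a \emph{counting round}. The learner bids $0$ and thereby observes $M_t$.
\item With probability $\pi$ for each slot, it belongs to that slot. At most one of the arms assigned to the slot is \emph{nominated}, each with probability $\nu$; note that $K\nu\le1$. If the slot is empty and there is a nominee, the nominee starts a trial with score $0$. If the slot now holds a trial, that trial takes a \emph{step}. Otherwise the learner follows the guide.
\item With the remaining probability, the learner follows the guide.
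\end{enumerate}
In a step of a trial of arm $i$, the learner draws a uniform sign $\omega$. It plays arm $i$ if $\omega=1$ and follows the guide if $\omega=-1$. It then adds to the score a random sign with mean $\omega u_t(B_t)/2-1/K$. Overall, this increment has mean $\Delta_t(i)/4-1/K$. If the new score is not positive, the trial ends and the slot becomes empty. An arm \emph{survives} if it has a trial running at the end of the window.

\begin{lemma}\label{lem:trials}
On $\cE$, every arm $i$ satisfies
$\displaystyle\Pb(i\text{ survives}\mid\cG)\ge\frac{A(i)-4W/K}{80K^2}$.
\end{lemma}
\begin{proof}
Condition on $\cG$ throughout. For every arm $j$ and round $t$, let $\Sigma_t(j)$ be the increment that a trial of $j$ would receive in round $t$, whether or not one is running. Set $\Sigma_t(j)=0$ if the round does not belong to the slot of $j$. The pairs and the guide are fixed, so given the assignment, the roles, nominations, and increments of different rounds are independent. Given the role of a round, its nomination is independent of its increments. The law of $(\Sigma_t(j))_t$ does not depend on the assignment.

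Call $r\le s$ \emph{good} for $(j,s)$ if $\sum_{t=r}^k\Sigma_t(j)>0$ for all $k\in[r,s]$, and let $N_s(j)$ be the number of good rounds. The walk with increments $\Sigma_t(j)$ moves by at most one unit at a time. The good rounds are exactly its last departures from the levels below its position at time $s$. There is one for each such level visited, so
\begin{equation}\label{eq:ladder}
N_s(j)=\max_{1\le r\le s+1}\ \sum_{t=r}^s\Sigma_t(j).
\end{equation}

\emph{The slot is usually empty.} In a free round, $\E\Sigma_t(j)=\pi(\Delta_t(j)/4-1/K)$ and $\E\Sigma_t(j)^2=\pi$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{\Sigma_t(j)/K}\le e^{\pi\Delta_t(j)/(4K)}$. Consequently,
\[
\exp\Bigl(\frac1K\Bigl(\sum_{t=r}^s\Sigma_t(j)-\frac\pi4A_{r,s}(j)\Bigr)\Bigr)
\]
is a supermartingale as $r$ decreases from $s+1$. By Ville's inequality, the inner difference ever exceeds $y\ge0$ with probability at most $e^{-y/K}$. With \eqref{eq:ladder}, this gives $\E N_s(j)\le K+A^\star(j)/(8n)$.

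If the slot of $i$ is occupied after round $s$, then some arm $j$ of that slot was nominated in a round that is good for $(j,s)$. An arm $j\ne i$ shares the slot with probability $1/n$. On $\cE$, the probability that the slot is occupied is therefore at most
\[
\nu\Bigl(\E N_s(i)+\frac1n\sum_j\E N_s(j)\Bigr)\le\nu\Bigl(K+\frac{K^2}{8n}+\frac{9K^2}{8n}\Bigr)\le\frac12 .
\]

\emph{Survival.} Let $s$ be the last round of the window. Arm $i$ survives if, for some $r$, its slot is empty before round $r$, it is nominated in round $r$, and $r$ is good for $(i,s)$. These events are disjoint for different $r$. Given the assignment, the first condition is independent of the other two. Those two have joint probability $\nu\,\Pb(r\text{ is good})$, whatever the assignment. Summing over $r$, and then taking $r=1$ in \eqref{eq:ladder}, we obtain
\[
\Pb(i\text{ survives})\ge\frac\nu2\,\E N_s(i)\ge\frac{\nu\pi}2\Bigl(\frac{A(i)}4-\frac WK\Bigr)=\frac{A(i)-4W/K}{80K^2}.\qedhere
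\]
\end{proof}

\paragraph{The update.}
Let $C_i$ be the number of free rounds with $M_t\in I_i$. Let $\widehat C_i$ be $K$ times the number of counting rounds with $M_t\in I_i$. This estimate is our only use of the disclosed bids. Let $w(x)$ be the final weight of the bid $x$ in group $2$. For $x\in I_i$, define
\[
f(x)=1+\eta\bigl(\widehat C_i+W|I_i|\bigr)+z\,\I\{i\text{ survives}\}+z^{-120}w(x).
\]

\begin{proposition}\label{prop:window}
We have $\E\int pf\le1+9\eta W/K$. For every bid $x$, summing over the window,
\[
\E\sum_t\bigl(u_t(x)-u_t(B_t)\bigr)\le\frac{14W}K+\frac{168}\eta\,\E\ln f(x).
\]
\end{proposition}
\begin{proof}
Each $I_i$ has mass $1/K$, at most $n$ arms survive, and $\int pw\le3(W+1)$. Hence
\[
\E\int pf\le1+\frac{2\eta W}K+z^{-6}+6z^{-6}.
\]
Since $\eta W/K=z^{-6}\ln z$, the first claim follows.

\emph{The learner against the guide.} Counting rounds cost at most $W/K$ in expectation. In a step of a trial of $i$, the learner's mean utility is $\bar u_t+\Delta_t(i)/2$. Its excess over $\bar u_t$ is thus at least twice the mean increment of the score. The last score of every trial is at least $-1$, and the expected number of trials is at most $WK\pi\nu=W/(10K)$. So the trials cost at most $W/(5K)$. Finally, $\E\sum_t\Delta_t(x)=2\E A(x)$, because $\Delta_t(x)$ is determined before round $t$ is classified. Therefore
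\begin{equation}\label{eq:window}
\E\sum_t\bigl(u_t(x)-u_t(B_t)\bigr)\le2\E A(x)+2W/K .
\end{equation}

\emph{The guide against $x$.} Let $x\in I_i$ and $Q_i=C_i+W|I_i|$. By \eqref{eq:jump}, $A(x)\le A(i)+Q_i$, so
\[
A(x)\le\bigl(A(x)-1/\eta\bigr)_++\min\{1/\eta,Q_i\}+\min\{1/\eta,A(i)_+\}.
\]
We bound the three terms in turn.

For the first, let $\Xi=\exp\bigl(\eta_2(A(x)-c_2W)\bigr)/w(x)$. Lemma~\ref{lem:guide} gives $\E\Xi\le1$. We have $\ln w(x)\le\ln f(x)+120\ln z$ and $\ln\Xi\le z^{-80}\Xi+80\ln z$. Since $1/\eta_2=z^{78}$, $c_2W=O(z^{78})$, and $1/\eta=z^{80}/\ln z$,
\[
A(x)\le c_2W+z^{78}\bigl(200\ln z+\ln f(x)\bigr)+\Xi\le\frac{1+\ln f(x)}\eta+\Xi .
\]
The first term thus has mean at most $1+\E\ln f(x)/\eta$.

For the second, given $\cG$ the variable $\widehat C_i/K$ is binomial with parameters $C_i$ and $1/K$. As $\eta K\le1$, we get $\E[e^{-\eta\widehat C_i}\mid\cG]\le e^{-\eta C_i/2}$. Using $\ln(1+y)\ge1-e^{-y}$ for $y\ge0$,
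\[
\E[\ln f(x)\mid\cG]\ge1-e^{-\eta Q_i/2}\ge\tfrac13\min\{1,\eta Q_i\}.
\]
The second term thus has mean at most $3\E\ln f(x)/\eta$.

For the third, note that $\ln f(x)\ge\ln z$ when $i$ survives. On $\cE$, Lemma~\ref{lem:trials} therefore gives $A(i)_+\le4W/K+80\E[\ln f(x)\mid\cG]/\eta$. The complement of $\cE$ contributes at most $K^{-2}/\eta\le1$.

Altogether, $\E A(x)\le2+4W/K+84\E\ln f(x)/\eta$. Substituting in \eqref{eq:window} completes the proof.
\end{proof}

\begin{theorem}\label{thm:semi-up}
In oblivious environments with semi-transparent feedback, $R_T=O\bigl(T^{2/3}(L^\star)^{1/3}\bigr)$.
\end{theorem}
\begin{proof}
Let $z=\lfloor(T/L^\star)^{1/120}\rfloor$. If $z\le z_0$, then $L^\star=\Omega(T)$ and bidding $0$ suffices. Otherwise $K$ is within an absolute factor of $(T/L^\star)^{1/3}$, and $W\le T$. Also, $L^\star\le2L$ implies $\ln(eT/L)=O(\ln z)$, and hence $\ln(K/\sigma)/\ln z=O(L^\star)$.

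Play $m=\lceil T/W\rceil\le2T/W$ windows, starting from $p_1=1$ and setting $p_{j+1}=p_jf_j/\int p_jf_j$. Because the adversary is oblivious, Proposition~\ref{prop:window} applies to each window conditionally on the entire sequence of pairs and on the earlier windows.

Fix a bid $b$ and an interval $J\subseteq[0,1]$ of length $\sigma/K$ that contains it. By \eqref{eq:jump} and smoothness, replacing $b$ by a uniform point of $J$ costs at most $2T/K$. We have
\[
\sum_{j\le m}\ln f_j(x)=\ln p_{m+1}(x)+\sum_{j\le m}\ln\int p_jf_j .
\]
By Jensen's inequality, the average of $\ln p_{m+1}$ over $J$ is at most $\ln(K/\sigma)$, and the last sum has mean at most $9m\eta W/K$. Sum Proposition~\ref{prop:window} over the windows and average over $x\in J$. The regret is
\[
O\Bigl(\frac TK+\frac{K^2\ln(K/\sigma)}{\ln z}\Bigr)=O\Bigl(\frac TK+K^2L^\star\Bigr)=O\bigl(T^{2/3}(L^\star)^{1/3}\bigr).\qedhere
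\]
\end{proof}

\subsubsection{A Matching Lower Bound for the Oblivious Environment}

We return to the notation of Section~\ref{sec:plateau}. The adversary hides a spike in one block, and then repeats the construction inside that spike. The next lemma also covers full feedback, for later use.

\begin{lemma}\label{lem:nested}
Let $d\in[1,T]$ and $K\ge8$ be integers with $d\ln(4K)\le L/2$. Let $n=\lfloor T/d\rfloor$ and $0<\alpha\le\frac12$. Suppose that either the feedback is semi-transparent and $n\alpha^2\le K^3/2$, or it is full and $n\alpha^2\le K/8$. Then every algorithm has regret at least $\alpha T/(512K)$ in some environment with independent $\sigma$-smooth rounds.
\end{lemma}
\begin{proof}
Use $d$ epochs of $n$ rounds, starting from the interval $D_1$. In epoch $j$, build $F$ and the blocks from $D_j$, and choose a block $J_i$ uniformly. Draw the pairs independently from $P(F,\zeta)$, where $\zeta$ is $\alpha$ on the lower half of $J_i$ and $-\alpha$ on its upper half. Let $D_{j+1}$ be the central half of $J_i$. All halves are measured by $F$-mass. Then $|D_{j+1}|\ge\mu|D_j|$, so the densities are at most $2^{12}(4K)^d$ and \eqref{eq:admissible} applies.

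Take a comparator $b\in D_{d+1}$. In any leftover rounds use $D_d$ with $\zeta=0$, for which $b$ is optimal. In each epoch $Z(b)\ge\alpha\mu/4$, whereas $Z\le(\alpha\mu/2)\I_{J_i}$ everywhere. By Lemma~\ref{lem:plateau}, the average regret in round $t$ is at least
\[
\frac{\alpha\mu}{32}-\frac{\alpha\mu}{16}\Pb(B_t\in J_i).
\]

Condition on the earlier epochs. Let $\Pb_i$ be the law of the current epoch's bids and feedback when block $i$ is chosen, and $\Pb_0$ their law when $\zeta=0$. With semi-transparent feedback, a bid $x$ contributes to $\mathrm{KL}(\Pb_0\|\Pb_i)$ only if $x\in J_i$. It then contributes $-\frac12G(x)\ln\bigl(1-Z(x)^2/G(x)^2\bigr)\le\alpha^2\mu^2$, where $G=F$. With full feedback, each round contributes $-\frac\mu2\ln(1-\alpha^2)\le\mu\alpha^2$. In both cases the hypothesis gives $\frac1K\sum_i\mathrm{KL}(\Pb_0\|\Pb_i)\le\frac1{32}$. By Pinsker's inequality, $\Pb(B_t\in J_i)\le\frac1K+\frac18\le\frac14$. The average regret is therefore at least $dn\alpha\mu/64\ge\alpha T/(512K)$, and some choice of blocks attains it.
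\end{proof}

\begin{theorem}\label{thm:semi-low}
In oblivious environments with semi-transparent feedback, $R_T=\Omega\bigl(T^{2/3}(L^\star)^{1/3}\bigr)$.
\end{theorem}
\begin{proof}
Let $\rho=\ln(eT/L)\ge1$ and $d=\lfloor L/(16\rho)\rfloor$. If $d=0$, then $L^\star<17$ and Fact~\ref{fact} applies. Otherwise $L^\star\le33d$ and $T/d\le32\rho T/L\le32e^{2\rho-2}$. Take $\alpha=\frac12$ and $K=\lceil8(T/d)^{1/3}\rceil$. Then $\ln(4K)\le5\rho$, so Lemma~\ref{lem:nested} applies and gives regret $\Omega(T^{2/3}d^{1/3})$.
\end{proof}

\subsubsection[A lower bound for the adaptive environment]{A $T^{2/3}L^{1/3}$ Lower Bound for the Adaptive Environment}

The next result shows that obliviousness is necessary in Theorem~\ref{thm:semi-up}. The adversary narrows down the competing bids in all blocks. In one block it moves toward the best bid. In the others it chooses each direction at random, according to the evidence the learner has collected there, so that all blocks look exactly alike.

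\begin{theorem}\label{thm:adaptive}
In adaptive environments with semi-transparent feedback, $R_T=\Omega(T^{2/3}L^{1/3})$.
\end{theorem}
\begin{proof}
Take $D=D_1$, $\lambda=\lfloor L/2\rfloor$, and $K=\lceil16(T/\lambda)^{1/3}\rceil$.

\emph{Stages.} Each block goes through at most $\lambda$ stages, after which it is \emph{exhausted} and its mass is distributed as under $F$. A block $i$ that is not exhausted has a current interval, initially $J_i$, and a score $\theta_i$ that is $0$ at the start of each stage. Cut the current interval into five equal parts. The distribution $G$ of the round spreads masses $\mu/4$, $\mu/2$, $\mu/4$ uniformly on the first, third, and fifth parts. Let $\zeta_i$ be $1$ on the first and fifth parts, $-1$ on the third, and $0$ elsewhere. Then $Z_i(b)=\int_0^b\zeta_i\,dG$ equals $\mu/4$ on the second part and $-\mu/4$ on the fourth, and $|Z_i|\le(\mu/4)\I_{J_i}$.

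After round $t$, add $\psi_i/2$ to $\theta_i$, where
\[
\psi_i=\I\{M_t\le B_t,\ B_t\in J_i\}\,\frac{\xi(V_t)Z_i(B_t)}{G(B_t)}\in[-\mu,\mu].
\]
If now $|\theta_i|>\frac12$, the stage ends and a sign is generated. The current interval is replaced by its second part if the sign is $+1$, and by its fourth part otherwise.

\emph{Environments.} In $\cS_0$, the pair is drawn from $P(G,0)$, and a sign equals $\pm1$ with probability $(1\pm\theta_i)/2$. Both probabilities are positive, because $|\theta_i|\le(1+\mu)/2$. For a block $i$ and $s\in\{\pm1\}^\lambda$, the environment $\cS_{i,s}$ differs from $\cS_0$ in two ways. The $j$-th sign of block $i$ is $s_j$. While block $i$ is in stage $j$, the pair is drawn from $P(G,\alpha\zeta_i)$ with
\[
\alpha=\frac{s_j}{2(1+s_j\theta_i)},\qquad\text{so that}\quad\frac13\le s_j\alpha\le1 .
\]
All densities are at most $2^{11}5^\lambda$, so \eqref{eq:admissible} applies.

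\emph{Indistinguishability.} The \emph{transcript} consists of the learner's random seed, its feedback, and the generated signs. It determines all bids, intervals, and scores. By Lemma~\ref{lem:plateau}, the likelihood ratio of one round's feedback under $\cS_{i,s}$ against $\cS_0$, during stage $j$ of block $i$, is
\[
1+\alpha\psi_i=\frac{1+s_j(\theta_i+\psi_i/2)}{1+s_j\theta_i}.
\]
These factors telescope to $1+s_j\theta^{(j)}$, where $\theta^{(j)}$ is the last score of stage $j$, or $0$ if the stage never starts. If the stage ends, its sign contributes the further factor $2\I\{\text{sign}=s_j\}/(1+s_j\theta^{(j)})$. The likelihood ratio of the transcript is therefore
\[
\prod_{j\text{ ended}}2\I\{j\text{-th sign}=s_j\}\prod_{j\text{ not ended}}\bigl(1+s_j\theta^{(j)}\bigr).
\]
Its average over $s$ is $1$. So for each $i$, with $s$ uniform, the transcript has the same law as under $\cS_0$.

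\emph{Regret.} Under $\cS_0$, at most one score changes in each round, by a conditionally centered amount of size at most $\mu/2$. The squared last scores of all stages of all blocks thus have expected sum at most $T\mu^2/4$. Each ended stage contributes more than $\frac14$. The expected number of exhausted blocks is therefore at most $T\mu^2/\lambda\le K/4$.

In $\cS_{i,s}$, compare with a bid in the interval of block $i$ reached by following all $\lambda$ signs of $s$. By Lemma~\ref{lem:plateau}, the conditional regret in round $t$ is at least
\[
\frac\mu{96}\I\{i\text{ is not yet exhausted}\}-\frac\mu{32}\I\{B_t\in J_i\}-\frac\mu{512}.
\]
This is a function of $i$ and the transcript. Averaged over $i$ and $s$, its mean is at least $\frac\mu{128}-\frac\mu{32K}-\frac\mu{512}\ge\frac\mu{256}$. Some $\cS_{i,s}$ thus forces regret at least $T/(1024K)$.
\end{proof}

\subsection{Smooth -- Transparent/Full Feedback}\label{sec:transp}

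Let $k_0=\lceil2\log_2(e/\sigma)\rceil$, $k_1=k_0+\lceil\log_2T\rceil$, and let $\cX$ consist of the multiples of $2^{-k_1}$ in $[0,1)$. Rounding a bid down to $\cX$ costs at most $1$ in total. For $k_0\le k\le k_1$, a \emph{node} of level $k$ is a dyadic interval $[j2^{-k},(j+1)2^{-k})$, which we also view as a subset of $\cX$. We write $v^+$ for the parent of $v$. We use a separate learning rate at each level, so that the costs of the fine levels form a geometric series.

\begin{theorem}\label{thm:transp-up}
We have $R_T=O(\sqrt{TL})$ in adaptive environments with transparent feedback, and in oblivious environments with full feedback. In oblivious environments with transparent feedback, $R_T=O\bigl(\sqrt{T(L+\ln T)}\bigr)$.
\end{theorem}
\begin{proof}
\emph{Transparent feedback, adaptive environment.} Draw $B_t$ from the distribution $p_t$ of Lemma~\ref{lem:ftrl}, with $\phi_v(y)=(y\ln y)/\eta_{k_0}$ at level $k_0$ and $\phi_v(y)=-2\sqrt y/\eta_k$ at levels $k>k_0$. Let
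\[
e_t(x)=\I\{x\ge M_t\},\qquad h_t(x)=1-(1-x)e_t(x),\qquad S_t=\langle p_t,e_t\rangle .
\]
An unbiased estimate of $1-u_t$ is
\[
\widehat\ell_t=h_t+\frac{(1-V_t)\I\{B_t\ge M_t\}}{S_t}\,e_t,
\]
where terms containing $e_t$ are omitted if $S_t=0$.

For $h\ge0$ on $\cX$, let $\partial h(v)=\min_vh$ at level $k_0$, and $\partial h(v)=\min_vh-\min_{v^+}h$ at deeper levels. Then $\partial h\ge0$ and $h=\sum_v\partial h(v)\I_v$. Applying this to $h_t$ and $e_t$ writes $\widehat\ell_t$ as required by Lemma~\ref{lem:ftrl}. Given the past and $(V_t,M_t)$,
\[
\E d_t(v)^2\le2\,\partial h_t(v)^2+2\,\partial e_t(v)/S_t .
\]
The nodes of level $k_0$ with $\partial e_t(v)=1$ have total mass at most $S_t$. That level therefore contributes at most $k_0/\eta_{k_0}+2\eta_{k_0}T$ to the expected bound of Lemma~\ref{lem:ftrl}. With the best $\eta_{k_0}$, this is $O(\sqrt{Tk_0})$.

Now let $v$ have level $k>k_0$, and let $S_t(v)$ be the $p_t$-mass of $v$ together with all points to its right. If $M_t\notin v^+$, then $\partial h_t(v)\le2^{-k}$ and $\partial e_t(v)=0$. If $\partial e_t(v)=1$, then $S_t\ge S_t(v)$. Given the past, $M_t\in v^+$ has probability at most $2^{1-k}/\sigma$. Hence
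\[
\E[d_t(v)^2\mid\text{past}]\le2\cdot4^{-k}+\frac{4\cdot2^{1-k}}{\sigma S_t(v)}\le\frac{10\cdot2^{-k}}{\sigma S_t(v)}.
\]
Summing over the nodes of level $k$,
\[
\sum_v\frac{p_t(v)^{3/2}}{S_t(v)}\le\sum_v\frac{p_t(v)}{\sqrt{S_t(v)}}\le\int_0^1\frac{dy}{\sqrt y}=2 .
\]
Since $1/(2\phi_v''(y))=\eta_ky^{3/2}$, level $k$ contributes at most $2^{1+k/2}/\eta_k+20\eta_kT2^{-k}/\sigma$. With the best $\eta_k$, this is at most $13\sqrt T\,2^{-(k-k_0)/4}$, because $2^{-k_0/2}\le\sigma$. Summing over the levels gives $O(\sqrt{TL})$.

\emph{Transparent feedback, oblivious environment.} The bound for the top level did not use smoothness. Taking level $k_1$ as the top and only level gives regret $O(\sqrt{Tk_1})$.

\emph{Full feedback, oblivious environment.} Exponential weights with rate $\eta$ on $N$ experts, whose gains in round $t$ lie in an interval of length $r_t$, has regret at most $(\ln N)/\eta+\frac\eta8\sum_tr_t^2$ \cite[proof of Theorem~2.2]{book}. Let each leaf recommend its bid. Let each other node mix the recommendations of its two children by exponential weights, with their mean utilities as gains. Mix the nodes of level $k_0$ in the same way, at cost $O(\sqrt{Tk_0})$, and draw the bid from the result.

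The regret against $x\in\cX$ is at most this cost plus the regrets of the nodes containing $x$. At such a node $v$ of level $k$, \eqref{eq:jump} gives $\E r_t^2\le4^{-k}+\Pb(M_t\in v)\le2^{1-(k-k_0)}$. With a rate tuned to this bound, the expected regret of the node is at most $\sqrt{T2^{-(k-k_0)}}$. These terms sum to $O(\sqrt T)$.
\end{proof}

\begin{theorem}\label{thm:full-low}
In oblivious or adaptive environments with full feedback, $R_T=\Omega(\sqrt{TL})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:nested} with $K=8$, $d=\lfloor L/8\rfloor$, and $\alpha=1/(2\sqrt n)$. An environment with independent smooth rounds belongs to both classes.
\end{proof}

\section{Conclusion}

At every level of transparency, the regret depends on smoothness only through $\ln(1/\sigma)$. In the adversarial settings it is sublinear exactly when $\ln(1/\sigma)=o(T)$. Publishing the winning bid divides the regret by a factor of order $L^{1/3}$ in i.i.d.\ environments, by a factor of order $(L/L^\star)^{1/3}$ against an oblivious adversary, and by only a constant against an adaptive one.

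One gap remains. With transparent feedback and an oblivious process whose pairs are smooth only marginally, we do not know whether the term $\ln T$ in $\sqrt{T(L+\ln T)}$ is necessary. It is also open which rates can be attained without knowing $\sigma$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}

Include the learner's random seed in the initial $\sigma$-field, so that $B_{t+1}$ is known at time $t$. Let $\Lambda_t$ be the likelihood ratio of the first $t$ observations under $P$ against $Q$, and let $N_t$ count the bids in $J$ up to time $t$. Then $\Lambda_t^2(1+\chi)^{-N_t}$ is a $Q$-supermartingale.

Let $\tau$ be the round preceding the $(n+1)$-th bid in $J$, or $T$ if there is no such bid. This is a stopping time with $N_\tau\le n$, so $\E_Q\Lambda_\tau^2\le e^{n\chi}$. The event $E$ is measurable at time $\tau$. By Cauchy--Schwarz, $P(E)=\E_Q[\Lambda_\tau\I_E]\le e^{n\chi/2}\sqrt{Q(E)}$. \qed

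\subsection{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

Let $\Psi_t(p)=\Phi(p)+\sum_{s<t}\langle p,\widehat\ell_s\rangle$. Since $\phi_v'(y)\to-\infty$ as $y\to0$, the minimizer $p_t$ has full support. Hence $\Psi_t(p)=\Psi_t(p_t)+\mathcal D(p,p_t)$, where $\mathcal D$ is the Bregman divergence of $\Phi$. It follows that
\[
\Psi_{t+1}(p_{t+1})-\Psi_t(p_t)=\mathcal D(p_{t+1},p_t)+\langle p_{t+1},\widehat\ell_t\rangle .
\]
Sum over $t$ and use $\Psi_{T+1}(p_{T+1})\le\max\Phi+\sum_t\widehat\ell_t(x)$. The left-hand side in the lemma is then at most
\[
\max\Phi-\min\Phi+\sum_t\bigl(\langle p_t-p_{t+1},\widehat\ell_t\rangle-\mathcal D(p_{t+1},p_t)\bigr).
\]
Each summand splits into one term for each $v$. With $a=p_t(v)$ and $b=p_{t+1}(v)$, that term is
\[
d_t(v)(a-b)-\bigl(\phi_v(b)-\phi_v(a)-\phi_v'(a)(b-a)\bigr).
\]
It is nonpositive if $b\ge a$. If $b<a$, then, because $\phi_v''$ is decreasing, it is at most
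\[
d_t(v)(a-b)-\tfrac12\phi_v''(a)(a-b)^2\le\frac{d_t(v)^2}{2\phi_v''(a)} .
\]
This proves the lemma. \qed

\end{document}
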